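# Simultaneous Asymptotic Normality and Independence of Discrete Fourier Transforms for Spatial Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bandyopadhyay and Lahiri (2009) proved that a fixed number of discrete Fourier transforms (DFTs) of a strongly mixing stationary random field are jointly asymptotically normal, and asymptotically independent at asymptotically distant frequencies. Here the restriction to a fixed number is removed, under moment and polynomial mixing conditions implied by theirs. For a sampling region of linear size $\lambda$ and sites that are not too clustered, the DFT is approximated by a Gaussian process simultaneously over any frequency set covered by $\exp(\lambda^c)$ unit cubes, where $c>0$ is a small constant. The approximation is uniform over events that confine each DFT to its own convex set, with error $O(\lambda^{-c})$ when the variances are not too small. For lattice and stochastic designs, a necessary and sufficient condition is found for up to $\exp(\lambda^c)$ DFTs, with variances bounded away from zero, to behave on such events like independent circular normal variables. With $2+\tau$ moments, $0<\tau\le2$, and the mixing rate of the earlier paper, the mixing coefficient may grow like any power less than one of the volume. A counterexample shows that linear growth is too fast.

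*AMS subject classification:* Primary 62M30; Secondary 60F05, 62M15.

*Keywords and phrases:* Asymptotic independence, DFT, Gaussian approximation, Random field, Strong mixing.

## 1 Introduction

Frequency domain methods rest on the idea that the DFTs of stationary data behave like independent normal variables. Let $\{Z(\mathbf s):\mathbf s\in\mathbb R^d\}$ be a zero mean stationary random field, observed at sites $\mathbf s_1,\dots,\mathbf s_N$ in a region of linear size $\lambda=\lambda_n$. Its scaled DFT is

$$d_n(\omega)=\lambda^{d/2}N^{-1}\sum_{j=1}^N Z(\mathbf s_j)e^{\iota\omega\cdot\mathbf s_j},\qquad \omega\in\mathbb R^d,\quad \iota=\sqrt{-1}.\tag{1.1}$$

Building on Lahiri (2003a, 2003b), Bandyopadhyay and Lahiri (2009), cited below as BL, found the joint limit law of $d_n(\omega_{1n}),\dots,d_n(\omega_{rn})$ for fixed $r$ and convergent frequency sequences. They treated lattice and stochastic designs, under pure increasing domain (PID) and mixed increasing domain (MID) asymptotics. Many procedures, however, use a number of DFTs that grows with the sample, and a limit theorem for fixed $r$ does not describe their joint law.

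Later results on DFTs and Fourier domain statistics of spatial data include Deb et al. (2017), Subba Rao (2018), Ng and Yau (2020) and, for point processes, Yang and Guan (2024). Peligrad and Wu (2010), Peligrad and Zhang (2019) and Björklund (2026) need no dependence rates, but their conclusions concern almost every fixed frequency. For a growing set of frequencies, Davis and Mikosch (1999) and Lin and Liu (2009) obtained the limit law of the largest periodogram ordinate of time series generated by independent innovations.

The high-dimensional central limit theorems of Chernozhukov et al. (2013, 2017) have also been extended to dependent data. Zhang and Wu (2017) use functional dependence measures. The strong mixing result of Chang et al. (2024), for sequences, requires sub-exponential tails and stretched exponential mixing rates. The closest spatial result, due to Kurisu et al. (2024), concerns sample means of polynomially growing dimension under $\beta$-mixing. These theorems do not cover the setting of BL, where there are only $2+\tau$ moments and the strong mixing coefficient decays polynomially in distance while growing with volume.

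The main findings of this paper are as follows.

(i) Under a condition implied by the moment and mixing assumptions of BL, the function $d_n$ is approximately Gaussian simultaneously over frequency sets covered by $\exp(\lambda^c)$ unit cubes, on events given by one convex constraint per frequency. The error is polynomially small, and the sites need only satisfy a bound on clustering (Theorem 3.1).

(ii) For lattice and stochastic designs, up to $\exp(\lambda^c)$ DFTs with variances bounded away from zero behave on these events like independent circular normal variables if and only if an explicit kernel tends to zero uniformly over pairs of frequencies (Theorem 4.1). Asymptotic distance suffices, however slowly the scaled distances diverge.

(iii) For $\tau\le2$ and the mixing rate of BL, these results allow the mixing coefficient to grow like $b^\kappa$ in the volume $b$ for every $\kappa<1$, where BL require $o(b^{2/3})$. They can fail for $\kappa=1$, even when every fixed number of DFTs is asymptotically normal (Theorem 4.2).

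The constant $c$ given by the proof is small, and its best value is not determined.

Section 2 gives the framework. Sections 3 and 4 state the results on normality and independence, and Section 5 discusses their implications. The proofs are in Sections 6 and 7.

## 2 Theoretical Framework

### 2.1 Sampling region

The sampling region is $\lambda\mathcal D_0$, where $\lambda=\lambda_n\to\infty$ and $\mathcal D_0\subset[-1/2,1/2]^d$ is a Borel set of positive volume. A *cell* is a cube $\mathbf i+[0,1)^d$ with $\mathbf i\in\mathbb Z^d$. Put

$$\mu_n=\lambda^dN^{-1}\sum_{j=1}^N\delta_{\mathbf s_j},\qquad \Lambda=\max\Big\{1,\ \max_{\text{cells }Q}\mu_n(Q)\Big\}.$$

Thus no cell contains more than $\Lambda$ times its proportional share of the sites.

### 2.2 Sampling designs

Theorem 3.1 applies to arbitrary sites. Section 4 uses the two designs of BL.

**(L)** *Lattice design.* The sites are the points of $\mathcal L_n=\eta_n\Delta\mathbb Z^d$ in $\lambda\mathcal D_0$, where $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_d)$, $\delta_i>0$ and $0<\eta_n\le1$. The $\epsilon$-neighborhood of $\partial\mathcal D_0$ is assumed to have volume $O(\epsilon)$. PID corresponds to $\eta_n=1$ and MID to $\eta_n\to0$.

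**(S)** *Stochastic design.* Here $N=n$ and $\mathbf s_j=\lambda\mathbf X_j$. The $\mathbf X_j$ are independent of each other and of $Z$, with a common bounded density $f$ on $\mathcal D_0$. It is assumed that $\liminf n/\lambda^d>0$ and that $\lambda\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$. PID and MID correspond to a finite and an infinite limit of $n/\lambda^d$. Probabilities involving $d_n$ are conditional on the sites.

### 2.3 Regularity conditions on the random field

The field $Z$ is real and strictly stationary, with mean zero and continuous covariance function $\rho$. Let $\alpha(a;b)$ be the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over $A_i\in\sigma(Z(\mathbf s):\mathbf s\in E_i)$. Here $E_1,E_2$ range over finite sets at $\ell^1$-distance at least $a$, each meeting at most $b$ cells. As in BL, the sets may have any shape. This coefficient is no larger than theirs.

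**ASSUMPTION**

**(M)** For some $\tau>0$, $E|Z(\mathbf 0)|^{2+\tau}<\infty$, and $\alpha(a;b)\le Ca^{-d\sigma}b^\kappa$ for $a,b\ge1$, where

$$\kappa\ge0,\qquad \sigma>1+\kappa,\qquad \sigma\ge(2+\tau)/\tau.$$

The last inequality is required to be strict if $\kappa\ge1$.

For comparison, BL suppose that $\alpha(a;b)\le\gamma_1(a)\gamma_2(b)$ with $\gamma_1$ nonincreasing, and impose the following.

**(A.1)** $E|Z(\mathbf 0)|^{2+\tau}<\infty$ and $\int_1^\infty a^{d-1}\gamma_1(a)^{\tau/(2+\tau)}da<\infty$.

**(A.2)** For $d\ge2$, $\gamma_2(b)=o(b^\kappa)$, with $\kappa=2/3$ if $\tau\le2$ and $\kappa=2/(3\tau-3)$ if $\tau>2$. For $d=1$, $\gamma_2$ is bounded.

By monotonicity, (A.1) gives $\gamma_1(a)=O(a^{-d(2+\tau)/\tau})$. Hence (A.1) implies (M) whenever $\gamma_2(b)=O(b^\kappa)$ with $\kappa<\min(1,2/\tau)$. In particular, (A.1) and (A.2) imply (M).

## 3 Results on simultaneous asymptotic normality

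Let $G_n$ be the transform (1.1), at the same sites, of a zero mean Gaussian field with covariance $\rho$. Given $\Omega\subset\mathbb R^d$ and a family $B=(B_\omega)_{\omega\in\Omega}$ of closed convex subsets of $\mathbb C$, write $\varphi\in B$ if $\varphi(\omega)\in B_\omega$ for all $\omega\in\Omega$. Let $B^\epsilon$ be the family of closed $\epsilon$-neighborhoods of the $B_\omega$. The event $\{d_n\in B\}$ is measurable, since it places the data vector in a closed set.

**Theorem 3.1.** *Suppose that (M) holds. There are constants $c>0$, depending only on $(d,\tau,\sigma,\kappa)$, and $C<\infty$ with the following property. Let $\lambda\ge1$, let the sites be any nonrandom points of $[-\lambda/2,\lambda/2]^d$ with $\Lambda\le\lambda^c$, and let $\Omega$ be covered by at most $\exp(\lambda^c)$ unit cubes. Put $\epsilon=\lambda^{-c}$. Then for every family $B$ of closed convex sets:*

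*(a)*
$$P(d_n\in B)\le P(G_n\in B^\epsilon)+C\epsilon,\qquad P(G_n\in B)\le P(d_n\in B^\epsilon)+C\epsilon.$$

*(b) If also $\operatorname{Var}\operatorname{Re}\{e^{-\iota\theta}d_n(\omega)\}\ge\lambda^{-c}$ for all $\omega\in\Omega$ and all real $\theta$, then*
$$|P(d_n\in B)-P(G_n\in B)|\le C\lambda^{-c}.$$

The set $\Omega$ may be a continuum, or it may consist of $\exp(\lambda^c)$ points placed anywhere. No regularity of $\omega\mapsto B_\omega$ is needed. The condition on $\Lambda$ holds for large $n$ under (L), and almost surely under (S), by Lemma 7.1.

Take $\Omega$ to have $r$ points and the $B_\omega$ to be quadrants. Part (a) then bounds by $C\lambda^{-c}$ the Lévy distance between the joint law of the $2r$ sine and cosine transforms and the normal law with the same covariance. For fixed $r$, this gives the joint asymptotic normality proved in BL.

**Remark 3.1.** The proof uses only that the weights $e^{\iota\omega\cdot\mathbf s_j}$ are bounded and $O(\lambda)$-Lipschitz in $\omega$. The theorem therefore also holds for mean-corrected DFTs and for DFTs with a bounded taper.

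## 4 Results on simultaneous asymptotic independence

### 4.1 The covariance kernel

Let $\Gamma_n(\omega,\nu)=E\,d_n(\omega)\overline{d_n(\nu)}$, where under (S) the expectation is also taken over the sites. Put $v_n(\omega)=\Gamma_n(\omega,\omega)$, and write $\hat g(\mathbf z)=\int g(\mathbf x)e^{\iota\mathbf z\cdot\mathbf x}d\mathbf x$.

Under (L), let $f$ be the uniform density on $\mathcal D_0$, and let $[\xi]$ be the representative of $\xi$ in $(\eta_n\Delta)^{-1}(-\pi,\pi]^d$ modulo $2\pi(\eta_n\Delta)^{-1}\mathbb Z^d$. Under (S), let $[\xi]=\xi$. With $\mathbf z=\lambda[\omega-\nu]$, define

$$K_n(\omega,\nu)=\begin{cases}\hat f(\mathbf z)\,\lambda^dN^{-1}\sum_{\mathbf h\in\mathcal L_n}\rho(\mathbf h)e^{\iota\omega\cdot\mathbf h}&\text{under (L)},\\[4pt] \lambda^dn^{-1}\rho(\mathbf 0)\hat f(\mathbf z)+\hat\rho(\omega)\,\widehat{f^2}(\mathbf z)&\text{under (S)}.\end{cases}$$

This is the covariance structure identified by BL. Lemma 7.1 shows that $\Gamma_n-K_n\to0$ uniformly on $\mathbb R^d\times\mathbb R^d$.

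### 4.2 A necessary and sufficient condition

Let $\omega_1,\dots,\omega_r$ be nonrandom frequencies. Both they and their number may depend on $n$. Let $\zeta_1,\dots,\zeta_r$ be independent circular complex normal variables with $E|\zeta_j|^2=v_n(\omega_j)$. Put

$$\mathcal E_n=\sup\Big|P\big(d_n(\omega_j)\in B_j\text{ for all }j\le r\big)-\prod_{j=1}^rP(\zeta_j\in B_j)\Big|,$$

where the supremum is over closed convex sets $B_j\subset\mathbb C$. Also put

$$K_n^*=\max\Big\{\max_{j\ne k}|K_n(\omega_j,\omega_k)|,\ \max_{j,k}|K_n(\omega_j,-\omega_k)|\Big\}.$$

**Theorem 4.1.** *Suppose that (M) holds and that the design is (L) or (S). Let $r\le\exp(\lambda^c)$, with $c$ as in Theorem 3.1, and suppose that $\liminf_n\min_jv_n(\omega_j)>0$. Then $\mathcal E_n\to0$ (almost surely under (S)) if and only if $K_n^*\to0$. In particular, $\mathcal E_n\to0$ if*

$$\min_{j\ne k}\lambda\|[\omega_j-\omega_k]\|\to\infty\quad\text{and}\quad\min_{j,k}\lambda\|[\omega_j+\omega_k]\|\to\infty.\tag{4.1}$$

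Condition (4.1) says that the $2r$ points $\pm\omega_j$ are asymptotically distant in the sense of BL. No rate is imposed on it or on $K_n^*$, however large $r$ is within the stated range. The frequencies need not converge or stay bounded.

### 4.3 Sharpness of the growth condition

**Theorem 4.2.** *Let $d\ge1$ and $\tau>0$. There are a field as in the first sentence of Section 2.3, satisfying (A.1) with $\gamma_2(b)=b$, and integers $\lambda_n\to\infty$, such that the following hold for the sites $\mathbb Z^d\cap\lambda_n(-1/2,1/2]^d$.*

*(a) For each fixed $r$, the Lévy distance between the laws of $(d_n(\omega_j))_{j\le r}$ and $(G_n(\omega_j))_{j\le r}$ tends to zero, uniformly in the frequencies.*

*(b) There are $r\le\lambda_n^d$ frequencies with $K_n^*=0$ and $v_n(\omega_j)\ge1$, and discs $B_j$ depending on $n$, such that*

$$\liminf_n P(d_n\in B)>0,\qquad P(G_n\in B)\to0,\qquad \prod_jP(\zeta_j\in B_j)\to0.$$

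Thus, under (A.1) with $\tau\le2$ and $\gamma_2(b)=b^\kappa$, the conclusions of Theorems 3.1(b) and 4.1 hold for all fields exactly when $\kappa<1$. No such optimality is claimed for $\tau>2$.

## 5 Some implications of the main results

Assume (M), and consider first the integer lattice on a cube of integer side $\lambda$, with folded spectral density bounded away from zero. Take one member of each conjugate pair of Fourier frequencies $2\pi\mathbf k/\lambda$, omitting the at most $2^d$ self-conjugate ones. Then $K_n^*=0$, so Theorem 4.1 applies to this *full* set of DFTs. Under (S) with PID and $\rho(\mathbf 0)>0$, the lower bound on $v_n$ is automatic. If the density is uniform on the cube, the theorem applies to any $\exp(\lambda^c)$ distinct nonzero frequencies $2\pi\mathbf k/\lambda$, no two of which are opposite.

Whenever Theorem 4.1 gives $\mathcal E_n\to0$ and $r\to\infty$, taking discs yields

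$$P\Big(\max_{j\le r}|d_n(\omega_j)|^2/v_n(\omega_j)\le\log r+x\Big)\to\exp(-e^{-x}).$$

For a region of general shape, neighboring DFTs are correlated. Under the conditions of Theorem 3.1(b), the distribution function of any weighted supremum of the periodogram over $\Omega$ is still within $C\lambda^{-c}$ of its counterpart for a Gaussian field at the same sites.

Two restrictions in Theorem 4.1 cannot be dropped. Let $Z_0$ be Gaussian with covariance $\prod_i(1-|h_i|)_+$. The field $Z=\operatorname{sign}Z_0$ has finite dependence range, and its values on $\mathbb Z^d$ are independent signs.

First, product sets cannot be replaced by all convex subsets of $\mathbb C^r$. For the full set of frequencies above, Parseval's identity gives $2\sum_j|d_n(\omega_j)|^2\le N$ surely, while the same event for the $\zeta_j$ has probability tending to $1/2$. Second, $|d_n|^2\le\lambda^d$ for this field. So under (S) with PID the conclusion fails if $\lambda^{-d}\log r\to\infty$, even when (4.1) holds.

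## 6 Proofs of the results from Section 3

### 6.1 Preliminaries

Put $p=2+\tau$. In this section $|x|$ is the maximum norm on $\mathbb R^r$. Constants $C$ do not depend on the sites, the weights, $r$ or the size of the region. Besides the inequalities of Rosenthal, Azuma and McDiarmid, three known facts are used. In the first two, $X$ and $Y$ are measurable with respect to $\sigma$-fields $\mathcal F$ and $\mathcal G$ whose strong mixing coefficient is $\alpha$.

**(F1)** (Davydov, 1968.) If $1/s+1/t<1$, then $|\operatorname{Cov}(X,Y)|\le C\alpha^{1-1/s-1/t}\|X\|_s\|Y\|_t$.

**(F2)** (Dehling and Philipp, 1982, Lemma 2.2.) If $X,Y$ are bounded and take values in a separable Hilbert space, then $|E\langle X,Y\rangle-\langle EX,EY\rangle|\le C\alpha\|X\|_\infty\|Y\|_\infty$, with $C$ absolute. Taking $Y$ to be the direction of $E[X|\mathcal G]-EX$ gives
$$E\big\|E[X|\mathcal G]-EX\big\|\le C\alpha\|X\|_\infty.$$

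**(F3)** (Nazarov's inequality; see Chernozhukov et al., 2017, Lemma A.1.) If $(\xi_k)_{k\le r}$ is centered Gaussian with variances at least $s^2$, then for all real $a_k$ and $y>0$,
$$P\big(|\max_k(\xi_k-a_k)|\le y\big)\le Cy\sqrt{\log 2r}/s.$$

The first lemma gains a power in the decay of covariances, even when $\sigma=p/(p-2)$. Its device of taking many distant copies of a pair of variables goes back to Bradley (1993).

**Lemma 6.1.** *Under (M) there are $q\in(2,p)$ and $g_0>0$ such that, for every real Borel function $\phi$ with $\phi(Z(\mathbf 0))\in L^q$,*

$$|\operatorname{Cov}(\phi(Z(\mathbf 0)),\phi(Z(\mathbf h)))|\le C\|\phi(Z(\mathbf 0))\|_q^2(1+\|\mathbf h\|)^{-d-g_0}.$$

**Proof.** Write $X=\phi(Z(\mathbf 0))$, $Y=\phi(Z(\mathbf h))$ and $a=\|\mathbf h\|_1$. Assume $\|X\|_q=1$ and $a\ge1$. If $\sigma>p/(p-2)$, apply (F1) with $q$ close to $p$. It remains to treat $\sigma=p/(p-2)$ and $\kappa<1$.

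Let $m=\lceil a\rceil$, $X'=X1(|X|\le m^{1/q})$ and $X''=X-X'$, and split $Y$ likewise. By (F1),

$$|\operatorname{Cov}(X',Y)|+|\operatorname{Cov}(X'',Y')|\le Ca^{1/q-d\sigma(1-1/q)}.\tag{6.1}$$

Take $m$ translates of the pair of sites $(\mathbf 0,\mathbf h)$ and let their mutual distances tend to infinity. By mixing, the translated variables converge in law to independent copies $(X_i'',Y_i'')$ of $(X'',Y'')$. The mixing coefficient between $(X_i'')_{i\le m}$ and $(Y_i'')_{i\le m}$ is at most $\alpha(a;m)$. Indeed, this bound on covariances of continuous $[0,1]$-valued functions passes to the limit, and then extends to Borel functions.

Since $E(X'')^2\le m^{2/q-1}$, Rosenthal's inequality gives $\|\sum_i(X_i''-EX'')\|_q\le Cm^{1/q}$, and the same holds for the $Y_i''$. Apply (F1) to these two sums and divide by $m$:

$$|\operatorname{Cov}(X'',Y'')|\le C\big(a^{-d\sigma}m^{\kappa-1}\big)^{1-2/q}.\tag{6.2}$$

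At $q=p$, the exponents of $1/a$ in (6.1) and (6.2) are $d+d/(p-2)-1/p$ and $d+(1-\kappa)(1-2/p)$. Both exceed $d$, and this remains true for $q$ slightly below $p$. ∎

A *block* is a cube that is a union of cells. Call $(\mu,w)$ *admissible* if $\mu$ is a finitely supported positive measure giving each cell mass at most one, and $w:\mathbb R^d\to\mathbb R^r$ satisfies $|w|\le1$. Put

$$U(Q)=\int_QwZ\,d\mu,\qquad T(Q)=\int_Q|Z|\,d\mu\ \ge|U(Q)|.$$

Fix the constants

$$g=\sigma-1-\kappa,\qquad g_1=\frac{2(p-q)}q,\qquad u=\frac{\min(g,1)}{16},\qquad \varepsilon_0=\min\Big\{u,\frac{g_1u}2,\frac g{2\kappa+2}\Big\}.$$

For a block $Q$ of volume at most $v$,

$$E\big[T(Q)^2;\,T(Q)>v^{1+u}\big]\le Cv^{1-g_1u}.\tag{6.3}$$

To see this, let $M=v^u/4$ and $W=\int_Q(|Z|-M)_+d\mu$. For large $v$, $EW\le Mv$. Hence on the event in (6.3), $W-EW\ge T(Q)-2Mv\ge T(Q)/2$. Lemma 6.1 gives $\operatorname{Var}W\le Cv\|(|Z(\mathbf 0)|-M)_+\|_q^2\le CvM^{-g_1}$, which proves (6.3).

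The next two lemmas use the same subdivision. For large $V$ and $0<\varepsilon\le\varepsilon_0$, put

$$v=V^{1/(1+\varepsilon)},\qquad \ell=\lfloor v^{1/d}\rfloor.$$

A block of volume $O(V)$ is covered by at most $Cv^\varepsilon$ tiles, that is, blocks of side $\ell$ from a regular grid. Two sets of sites in it at distance at least $\ell$ have mixing coefficient at most

$$\bar\alpha:=Cv^{-\sigma+\kappa(1+\varepsilon)}\le Cv^{-1-g/2}.\tag{6.4}$$

The following maximal inequality is the main step of the proof.

**Lemma 6.2.** *Under (M), for each $\gamma>0$ there are $c_\gamma>0$ and $C_\gamma<\infty$ such that*

$$E\big[|U(Q)|^2;\,|U(Q)|>V^{1/2+\gamma}\big]\le C_\gamma V^{1-c_\gamma}$$

*for all $V\ge1$, all blocks $Q$ of volume at most $V$, and all admissible pairs with $\log2r\le V^{c_\gamma}$.*

**Proof.** For $\gamma=1/2+u$ the assertion follows from (6.3). Suppose it holds for some $\gamma\le1/2+u$. It will be deduced for

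$$\gamma'=\gamma\,\frac{1+\varepsilon/2}{1+\varepsilon},\qquad \varepsilon=\min(\gamma,\varepsilon_0).$$

The iterates of $\gamma\mapsto\gamma'$ decrease to zero, so this proves the lemma.

Bounded values of $V$ are trivial, so let $V$ be large. Put $\vartheta=\gamma\varepsilon/4$. Choosing $c_{\gamma'}$ small ensures that $\log2r\le v^{\min(c_\gamma,\vartheta)}$. Restrict $\mu$ to $Q$ and split the tiles into $2^d$ parity classes. Consider one class $Q_1,\dots,Q_J$. Then $J\le Cv^\varepsilon$, and distinct members are at distance at least $\ell$. Set

$$L=v^{1/2+\gamma}\le v^{1+u},\quad U_b=U(Q_b),\quad \xi_b=|U_b|1(|U_b|>L),\quad A_b=\Big\{\int_{Q_b}Z^2d\mu\le v^{1+\varepsilon}\Big\}.$$

By hypothesis $E\xi_b^2\le Cv^{1-c_\gamma}$, so $\sum_bE\xi_b\le CJv/L\le C\sqrt v$. By Markov's inequality, $\sum_bP(A_b^c)\le C$.

Let $I_b$ be the indicator of $A_b\cap\{|U_b|\le L\}$, and let $Y_b=(U_bI_b,\,L1_{A_b^c})\in\mathbb R^{r+1}$. Then $|Y_b|\le L$. Since $EU_b=0$ and $|U_b(1-I_b)|\le\xi_b+L1_{A_b^c}$,

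$$\Big|\sum_bU_b\Big|\le2\Big|\sum_b(Y_b-EY_b)\Big|+\sum_b\xi_b+CL.\tag{6.5}$$

Let $\mathcal F_b$ be generated by the observations in $Q_1,\dots,Q_b$. Write $\sum_b(Y_b-EY_b)=\mathcal M+\sum_bD_b$, where $D_b=E[Y_b|\mathcal F_{b-1}]-EY_b$.

*The martingale.* The increments of $\mathcal M$ are bounded by $2L$. With $x=Lv^{\varepsilon/2+\vartheta}$, Azuma's inequality in each coordinate gives

$$E[|\mathcal M|^2;|\mathcal M|>x]\le C(JL)^2\,r\exp(-v^{2\vartheta}/C)\le C.$$

*The conditional means.* In the Hilbert space $L^2(Q_b,\mu)\oplus\mathbb R$, the vector $(\sqrt v\,ZI_b,\ L1_{A_b^c})$ has norm at most $v^{1+u}$. The linear map $(\phi,t)\mapsto(v^{-1/2}\int_{Q_b}w\phi\,d\mu,\ t)$ sends it to $Y_b$ and is a contraction into the maximum norm. So (F2) gives $E|D_b|\le C\bar\alpha v^{1+u}$, with no dependence on $r$. Since $|D_b|\le2L$, (6.4) yields

$$E\Big(\sum_b|D_b|\Big)^2\le CJ^2\bar\alpha v^{2+2u}\le Cv^{1+4u-g/2}\le Cv.$$

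*The large values.* Let $\xi_b'=\xi_b1(T(Q_b)\le v^{1+u})$, so that $\xi_b'\le v^{1+u}$. By (F1),

$$E\Big(\sum_b\xi_b'\Big)^2\le\sum_bE\xi_b^2+\Big(\sum_bE\xi_b\Big)^2+CJ^2\bar\alpha v^{2+2u}\le Cv^{1+\varepsilon-c_\gamma}+Cv.$$

By (6.3), $E(\sum_b(\xi_b-\xi_b'))^2\le CJ^2v^{1-g_1u}\le Cv$.

Insert these bounds in (6.5) and add over the parity classes. This gives $|U(Q)|\le Cx+R$, where $R\ge0$ and

$$ER^2\le C(v+v^{1+\varepsilon-c_\gamma})\le CV^{1-c_{\gamma'}}$$

for $c_{\gamma'}$ small. Also $x=V^{1/2+(\gamma+\vartheta)/(1+\varepsilon)}=o(V^{1/2+\gamma'})$. For large $V$, therefore, $|U(Q)|>V^{1/2+\gamma'}$ implies $|U(Q)|\le2R$. ∎

The next proof combines Slepian interpolation with Stein's nested neighborhoods; compare Bolthausen (1982), Röllin (2013) and Chernozhukov et al. (2013).

**Lemma 6.3.** *Under (M) there is $c_1\in(0,1/4]$ with the following property. Let $(\mu,w)$ be admissible, with $\mu$ supported in $[-\lambda/2,\lambda/2]^d$ and $\log2r\le\lambda^{c_1}$. Put $S=\lambda^{-d/2}U(\mathbb R^d)$. Let $G$ be centered Gaussian, with covariance entries within $\lambda^{-1/4}$ of those of $S$. Let $F\in C^3(\mathbb R^r)$ and $\beta\ge1$ satisfy $\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}F|\le\beta^k$ for $k=1,2,3$. Then, for all large $\lambda$,*

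$$|EF(S)-EF(G)|\le C\beta^3\lambda^{-c_1}.$$

**Proof.** Call a quantity *small* if it is at most $C\beta^3$ times a fixed negative power of $\lambda$. Use the subdivision with $V=\lambda^d$ and $\varepsilon=\varepsilon_0$, and put $\gamma=\varepsilon/12$. Let $Q_b^0$, $b\le J\le Cv^\varepsilon$, be the tiles, and let $Q_b^1,Q_b^2$ be the concentric blocks of sides $3\ell$ and $5\ell$. Put

$$X_b^k=V^{-1/2}U(Q_b^k),\qquad Y_b=\max_{k\le2}|X_b^k|,\qquad L=V^{-1/2}(5^dv)^{1/2+\gamma},$$

$$A_b'=\Big\{\int_{Q_b^1}Z^2d\mu\le v^{1+\varepsilon}\Big\},\qquad A_b=A_b'\cap\{Y_b\le L\}.$$

If $c_1$ is small enough, Lemma 6.2 gives $E[Y_b^2;Y_b>L]\le Cv^{1-c_\gamma}/V$, and so $EY_b^2\le CL^2$. Also $1-P(A_b')\le Cv^{-\varepsilon}$. Hence

$$\sum_b\Big(E[Y_b^3;A_b]+EY_b\,EY_b^2+E[Y_b^2;A_b^c]\Big)\le C\big(v^{3\gamma-\varepsilon/2}+v^{-c_\gamma}+v^{2\gamma-\varepsilon}\big).\tag{6.6}$$

All three exponents on the right are negative.

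Take $G$ independent of $Z$, and put $W=\sqrt t\,S+\sqrt{1-t}\,G$. Gaussian integration by parts gives

$$2\frac d{dt}EF(W)=t^{-1/2}\sum_bE[X_b^0\cdot\nabla F(W)]-\langle E\nabla^2F(W),\operatorname{Cov}G\rangle.\tag{6.7}$$

For $k=1,2$ let $W_b^k=W-\sqrt t\,X_b^k$. It depends only on $G$ and on sites at distance at least $\ell$ from $Q_b^{k-1}$. Mixing inequalities are applied conditionally on $G$.

Applying (F1) to $Z(\mathbf s)$ and $w(\mathbf s)\cdot\nabla F(W_b^1)$ for each site $\mathbf s\in Q_b^0$ gives

$$\sum_b|E[X_b^0\cdot\nabla F(W_b^1)]|\le C\beta(V\bar\alpha)^{1/2}.$$

This is small, since $V\bar\alpha\le Cv^{\varepsilon-g/2}$. Next,

$$t^{-1/2}X_b^0\cdot\{\nabla F(W)-\nabla F(W_b^1)\}=\int_0^1\big\langle\nabla^2F(W_b^1+y\sqrt t\,X_b^1),\,X_b^0\otimes X_b^1\big\rangle\,dy.$$

Put $H_b=\nabla^2F(W_b^2)$ and $\Xi_b=(X_b^0\otimes X_b^1)1_{A_b'}$. The integral differs from $\langle H_b,\Xi_b\rangle$ by at most $2\beta^3Y_b^31_{A_b}+2\beta^2Y_b^21_{A_b^c}$. By (6.6), the expected total of these errors is small.

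Now $V\langle H_b,\Xi_b\rangle$ is the inner product in $L^2(Q_b^0\times Q_b^1,\mu\otimes\mu)$ of the functions $Z(\mathbf s)Z(\mathbf s')1_{A_b'}$ and $w(\mathbf s)\cdot H_bw(\mathbf s')$. Their norms are at most $v^{1+\varepsilon}$ and $C\beta^2v$. By (F2),

$$\sum_b\big|E\langle H_b,\Xi_b\rangle-\langle EH_b,E\Xi_b\rangle\big|\le C\beta^2V\bar\alpha,$$

which is small. By (6.6), replacing $E\Xi_b$ by $E(X_b^0\otimes X_b^1)$, and then $EH_b$ by $E\nabla^2F(W)$, causes a small total error.

Finally, $\sum_bE(X_b^0\otimes X_b^1)$ differs from $\operatorname{Cov}S$ only through pairs of sites at distance at least $\ell$. By Lemma 6.1, each entry of the difference is at most $C\ell^{-g_0}$ in absolute value. Thus (6.7) is bounded in absolute value by $C\beta^3\lambda^{-c_1}t^{-1/2}$ for a suitable $c_1$. Integrate over $t\in(0,1)$. ∎

### 6.2 Proof of Theorem 3.1

Take $c=c_1/16$. It may be assumed that $\lambda$ is large and that all $B_\omega$ are nonempty. For $i=(\omega,\theta)\in\Omega\times[0,2\pi)$, put

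$$x_i(\varphi)=\operatorname{Re}\{e^{-\iota\theta}\varphi(\omega)\},\qquad h_i=\sup_{z\in B_\omega}\operatorname{Re}(e^{-\iota\theta}z),\qquad \Psi(\varphi)=\sup_i\{x_i(\varphi)-h_i\}.$$

For $\epsilon\ge0$, $\varphi\in B^\epsilon$ if and only if $\Psi(\varphi)\le\epsilon$.

Partition the index set into $r$ pieces of diameter at most $\delta=\exp(-2\lambda^c)$, with $\log2r\le C\lambda^c$. Choose a point $i_k$ in the $k$th piece, and let $a_k$ be the infimum of $h_i$ over that piece. If some $a_k=-\infty$, all events in the theorem are empty. Pieces with $a_k=+\infty$ impose no constraint and are discarded. Put $\Psi_0(\varphi)=\max_k\{x_{i_k}(\varphi)-a_k\}$.

The oscillation of $x_i(d_n)$ over any piece is at most $C\delta\lambda^{1+d/2}N^{-1}\sum_j|Z(\mathbf s_j)|$, and similarly for $G_n$. With $y=\lambda^{-3c}$, Markov's inequality gives

$$P(|\Psi(\varphi)-\Psi_0(\varphi)|>y)\le C\lambda^{-1},\qquad \varphi\in\{d_n,G_n\}.\tag{6.8}$$

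The vector $(x_{i_k}(d_n))_k$ equals $\Lambda S$, where $S$ is as in Lemma 6.3 with $\mu=\mu_n/\Lambda$ and $w_k(\mathbf s)=\cos(\omega_k\cdot\mathbf s-\theta_k)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For $z\in\mathbb R$ and $t=y^{-1}\log2r$, set

$$F(x)=\chi\Big(y^{-1}\Big[t^{-1}\log\sum_ke^{t(\Lambda x_k-a_k)}-z\Big]\Big).$$

Then $F=1$ if $\max_k(\Lambda x_k-a_k)\le z$, and $F=0$ if this maximum exceeds $z+2y$. The absolute partial derivatives of $t^{-1}\log\sum_ke^{tx_k}$ of orders one, two and three sum to at most $1$, $2t$ and $6t^2$. So Lemma 6.3 applies with $\beta=C\Lambda t\le C\lambda^{5c}$. Together with (6.8), it gives

$$P(\Psi(d_n)\le z)\le P(\Psi(G_n)\le z+4y)+C\lambda^{-c},$$

and the same inequality with $d_n$ and $G_n$ exchanged. Taking $z=0$ proves (a).

For (b), use $z=0$ in the first inequality and $z=-4y$ in the second. It remains to bound $P(|\Psi(G_n)|\le4y)$. By (6.8) and (F3), this is at most $C\lambda^{-1}+Cy\lambda^{c/2}\sqrt{\log2r}\le C\lambda^{-c}$. ∎

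**Remark 6.1.** Suppose $\Omega$ has at most $\exp(\lambda^c)$ points. Then $G_n$ may be replaced by any centered Gaussian family $\tilde G$ for which the covariances of the $x_i(\tilde G)$ are within $\lambda^{-1/4}$ of those of the $x_i(d_n)$. The variance bound in (b) is then required of $\tilde G$. Indeed, let each piece involve a single frequency. Then $E|\Psi(\tilde G)-\Psi_0(\tilde G)|\le\delta\sum_\omega E|\tilde G(\omega)|$, which gives (6.8), and the rest of the proof is unchanged.

## 7 Proofs of the results from Section 4

### 7.1 Preliminaries

Call a list of frequencies *$a$-separated* if $\lambda\|[\xi-\xi']\|\ge a$ for any two of its members.

**Lemma 7.1.** *Suppose that (M) holds and that the design is (L) or (S).*

*(a) $\Gamma_n$ and $K_n$ are uniformly bounded, and $\sup_{\omega,\nu}|\Gamma_n(\omega,\nu)-K_n(\omega,\nu)|\to0$.*

*(b) There are functions $\Theta_n$ such that $|\Gamma_n(\omega,\nu)|\le\Theta_n(\omega-\nu)$, and $\sum_j\Theta_n(\xi_j)^2\le C(a)$ for every $a$-separated list $(\xi_j)$, $a>0$.*

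*(c) Under (L), $\Lambda$ is bounded. Under (S), let $\Omega_n$ be nonrandom sets of at most $2\exp(\lambda^c)$ points. Almost surely, for all large $n$, $\Lambda\le\lambda^c$ and*
$$\max_{\omega,\nu\in\Omega_n}\big|E[d_n(\omega)\overline{d_n(\nu)}\mid\text{sites}]-\Gamma_n(\omega,\nu)\big|\le\lambda^{-1/4}.$$

**Proof.** Put $\mathbf z=\lambda[\omega-\nu]$. Under (S), separating the diagonal terms gives

$$\Gamma_n(\omega,\nu)=\lambda^dn^{-1}\rho(\mathbf 0)\hat f(\mathbf z)+(1-n^{-1})\int\rho(\mathbf h)e^{\iota\omega\cdot\mathbf h}\,\hat g_{\mathbf h}(\mathbf z)\,d\mathbf h,\tag{7.1}$$

where $g_{\mathbf h}(\mathbf x)=f(\mathbf x)f(\mathbf x+\mathbf h/\lambda)$. By Lemma 6.1, $\rho$ is integrable. For each $\mathbf h$, $g_{\mathbf h}\to f^2$ in $L^1$. Part (a) follows by dominated convergence.

Under (L), $N\asymp(\lambda/\eta_n)^d$, so $\Lambda$ is bounded. Following Lemma 6.2 of BL, replace sites by boxes. For each site $\mathbf s$ such that $\mathbf s+\mathbf h$ is also a site, spread mass $1/N$ uniformly over $\lambda^{-1}(\mathbf s+\eta_n\Delta[-1/2,1/2)^d)$. Call the resulting density $g_{\mathbf h}$. Then

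$$\Gamma_n(\omega,\nu)=\lambda^dN^{-1}\sum_{\mathbf h\in\mathcal L_n}\rho(\mathbf h)e^{\iota\omega\cdot\mathbf h}\,\frac{\hat g_{\mathbf h}(\mathbf z)}{\chi_n(\mathbf z)},\qquad \chi_n(\mathbf z)=\prod_i\frac{\sin(\eta_n\delta_iz_i/2\lambda)}{\eta_n\delta_iz_i/2\lambda}\ge\Big(\frac2\pi\Big)^d.\tag{7.2}$$

The boundary condition gives $\|g_{\mathbf h}-f\|_1\le C\min\{1,(1+\|\mathbf h\|)/\lambda\}$. Also $\hat f(\mathbf z)\{\chi_n(\mathbf z)^{-1}-1\}\to0$ uniformly, because $\chi_n\to1$ on bounded sets and $\hat f$ vanishes at infinity. Part (a) now follows from the decay of $\rho$.

In both designs, $f$ and the $g_{\mathbf h}$ are uniformly bounded and supported in a fixed cube. Any such function $g$ satisfies $\hat g=\hat g*k$ for a fixed Schwartz function $k$. The Cauchy–Schwarz inequality then gives the Plancherel–Pólya bound $\sum_j|\hat g(\mathbf z_j)|^2\le C(a)\|g\|_2^2$ for points $\mathbf z_j$ at mutual distance at least $a$. Define $\Theta_n$ by taking absolute values termwise in (7.1) or (7.2). Part (b) follows from Minkowski's inequality.

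For (c) under (S), the number of sites in a cell is binomial with mean at most $\|f\|_\infty n/\lambda^d$. Chernoff's bound gives $P(\Lambda>\lambda^c)\le C\lambda^d\exp(-\lambda^c/C)$.

Let $\mu^*$ be obtained from $\mu_n$ by scaling it down to mass $\lambda^c$ in each cell where it exceeds that mass. Put

$$\Gamma^*=\lambda^{-d}\iint\rho(\mathbf s-\mathbf t)e^{\iota\omega\cdot\mathbf s-\iota\nu\cdot\mathbf t}\,d\mu^*(\mathbf s)\,d\mu^*(\mathbf t).$$

This equals the conditional covariance when $\Lambda\le\lambda^c$, and $|E\Gamma^*-\Gamma_n(\omega,\nu)|\le C\lambda^dP(\Lambda>\lambda^c)$.

Radial projection onto a ball of a normed space is 2-Lipschitz. So moving one site changes $\mu^*$ by at most $4\lambda^d/n$ in total variation norm, and changes $\Gamma^*$ by at most $C\lambda^c/n$. McDiarmid's inequality gives

$$P(|\Gamma^*-E\Gamma^*|>\lambda^{-1/4}/2)\le4\exp(-n\lambda^{-1/2-2c}/C)\le4\exp(-\lambda^{1/4}/C).$$

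There are at most $4\exp(2\lambda^c)$ pairs of frequencies, and $c\le1/64$. Since $\lambda\ge n^\epsilon$, the Borel–Cantelli lemma completes the proof. ∎

The next lemma is in the spirit of Berman's (1964) condition for Gaussian maxima, but it is uniform in the dimension and in the sets. Let $\Phi$ be the standard normal law on $\mathbb R^2$.

**Lemma 7.2.** *Let $(\xi_1,\dots,\xi_r)$ be centered Gaussian in $(\mathbb R^2)^r$ with covariance $I+R$. Let $\varrho_{jk}$ be the operator norm of the $(j,k)$ block of $R$. Suppose that*

$$\max_k\sum_j\varrho_{jk}^4\le\varrho^4,\qquad \sum_j\varrho_{jj}^4\le\varrho^4.$$

*Then $P(\xi_j\in B_j\text{ for all }j)-\prod_j\Phi(B_j)\to0$ as $\varrho\to0$, uniformly in $r$ and in the Borel sets $B_j$.*

**Proof.** Put $E_j=B_j^c$, $p_j=\Phi(E_j)$ and $l_j=\log(e/p_j)$. For $\varrho<1$, indices with $p_j=0$ can be dropped. Suppose first that $\sum_jp_j\le M$, where $M\ge1$ is fixed.

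Fix $m$, and let $64m^2\varrho\le1$. Take $m$ distinct indices, labelled $1,\dots,m$ for the moment, and put $t_i=\sum_{k\le m}\varrho_{ik}$. In the positive semidefinite order, their covariance matrix lies between $\operatorname{diag}((1-t_i)I_2)$ and $\operatorname{diag}((1+t_i)I_2)$. Their density $\phi$ with respect to $\Phi^{\otimes m}$ therefore satisfies

$$|\log\phi(x)|\le2\sum_it_i(1+\|x_i\|^2).$$

Since $\int e^{(1+\|x\|^2)/4}d\Phi<e$, Jensen's inequality gives $\int_{E_i}e^{s(1+\|x\|^2)}d\Phi\le p_ie^{4sl_i}$ for $0\le s\le1/4$. Hence

$$\begin{aligned}\Big|P(\xi_i\in E_i,\ i\le m)-\prod_ip_i\Big|&\le\Big(\prod_ip_i\Big)\Big\{\exp\Big(8\sum_{i,k}\varrho_{ik}l_i\Big)-1\Big\}\\&\le\Big(\prod_ip_i\Big)\sum_{i,k}\big(e^{8m^2\varrho_{ik}l_i}-1\big)\\&\le C_m\sum_{i,k}\varrho_{ik}\,p_i^{3/4}\prod_{i'\ne i}p_{i'}.\end{aligned}$$

The last step uses $8m^2\varrho_{ik}\le1/8$.

By Hölder's inequality, both $\sum_j\varrho_{jk}p_j^{3/4}$ and $\sum_j\varrho_{jj}p_j^{3/4}$ are at most $\varrho M^{3/4}$. The sum of the displayed bound over all choices of the $m$ indices is thus at most $C_mM^m\varrho$.

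So the $m$th inclusion–exclusion sum for the events $\{\xi_j\in E_j\}$ differs by $O(\varrho)$ from its value for independent events of probabilities $p_j$. That value is at most $M^m/m!$. The Bonferroni inequalities give the claim on letting $\varrho\to0$ and then $m\to\infty$.

If $\sum_jp_j>M$, choose a subfamily whose sum lies in $(M,M+1]$. The case just proved shows that both probabilities in the lemma are at most $e^{-M}+o(1)$. Since $M$ is arbitrary, the proof is complete. ∎

### 7.2 Proof of Theorem 4.1

Let $\tilde G$ be centered Gaussian with the same second moments as $d_n$, averaged over the sites under (S). Thus $E\tilde G(\omega)\overline{\tilde G(\nu)}=\Gamma_n(\omega,\nu)$ and $E\tilde G(\omega)\tilde G(\nu)=\Gamma_n(\omega,-\nu)$. Under (L), $\tilde G$ has the law of $G_n$. Under (S), fix a realization of the design for which Lemma 7.1(c) holds with $\Omega_n=\{\pm\omega_j\}$. By Remark 6.1, Theorem 3.1 applies with $\tilde G$ in both cases.

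*Sufficiency.* Suppose $K_n^*\to0$. By Lemma 7.1(a) and conjugate symmetry, $\Gamma_n$ and $K_n$ tend to zero uniformly over pairs of distinct members of the list $(\pm\omega_j)$. On this list $K_n(\omega,\omega)$ is bounded away from zero, and

$$|K_n(\omega,\nu)-K_n(\omega,\omega)|\le C\lambda\|[\omega-\nu]\|.$$

The list is therefore $a$-separated for some $a>0$ and all large $n$.

Regard $\xi_j=\{2/v_n(\omega_j)\}^{1/2}\tilde G(\omega_j)$ as a vector in $\mathbb R^2$. In the notation of Lemma 7.2,

$$\varrho_{jk}\le C\big\{|\Gamma_n(\omega_j,\omega_k)|1(j\ne k)+|\Gamma_n(\omega_j,-\omega_k)|\big\}.$$

So $\max_{j,k}\varrho_{jk}\to0$, and Lemma 7.1(b) gives $\max_k\sum_j\varrho_{jk}^2\le C$.

It also gives $\sum_j\varrho_{jj}^2\le C\sum_j\Theta_n(2\omega_j)^2\le C$. Under (S), this is because the list $(2\omega_j)$ is $a$-separated. Under (L), cut each side of $(\eta_n\Delta)^{-1}(-\pi,\pi]^d$ into four equal parts and group the $[\omega_j]$ accordingly. This splits $(2\omega_j)$ into $4^d$ lists that are $a$-separated.

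The sums of fourth powers in Lemma 7.2 thus tend to zero. The variance of $\tilde G(\omega_j)$ in every direction is bounded away from zero. Theorem 3.1(b) and Lemma 7.2 now give $\mathcal E_n\to0$.

*Necessity.* Suppose $K_n^*$ stays bounded away from zero along a subsequence. Choose indices $j,k$ attaining the maximum. Pass to a further subsequence along which the covariance matrix of $(\tilde G(\omega_j),\tilde G(\omega_k))$ converges, and either $j=k$ throughout or $j\ne k$ throughout.

By Theorem 3.1(a), $(d_n(\omega_j),d_n(\omega_k))$ converges in law to the corresponding Gaussian vector. If $\mathcal E_n\to0$, taking quadrants shows that $(\zeta_j,\zeta_k)$ has the same limit. This forces $\Gamma_n(\omega_j,-\omega_k)\to0$, and also $\Gamma_n(\omega_j,\omega_k)\to0$ if $j\ne k$. By Lemma 7.1(a), this contradicts the choice of $j$ and $k$.

Finally, (4.1) implies $K_n^*\to0$ by the Riemann–Lebesgue lemma. ∎

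### 7.3 Proof of Theorem 4.2

*The field.* Integers $\ell_k\ge2$, $k\ge1$, will be chosen inductively. With $p=2+\tau$, put

$$\lambda_k=\big\lceil\ell_k(2^k\ell_k^d)^{p/(d(p-2))}\big\rceil,\qquad \pi_k=(\ell_k/\lambda_k)^d,\qquad A_k=2^{-k}\pi_k^{-1/p}.$$

Then $\pi_k\le2^{-k}$ and $\ell_k^d\pi_k^{1-2/p}\asymp2^{-k}$, with constants independent of the choices.

Let $Z_0$ be the Gaussian field of Section 5. Let $\Pi_k$ be Poisson processes of intensities $\lambda_k^{-d}$, whose points carry independent fair signs $e_{\mathbf x}$. With all these objects independent, set

$$Z_k(\mathbf s)=A_k\sum_{\mathbf x\in\Pi_k}e_{\mathbf x}\,1\big(\mathbf s\in\mathbf x+[0,\ell_k)^d\big),\qquad Z=\sum_{k\ge0}Z_k.$$

The number of cubes of level $k$ covering a point is Poisson with mean $\pi_k$. So $\|Z_k(\mathbf 0)\|_p\le C2^{-k}$, and the series converges in $L^p$. The covariance of $Z_k$ is $\rho_k(\mathbf h)=A_k^2\lambda_k^{-d}\prod_i(\ell_k-|h_i|)_+$, and

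$$\theta_k:=\sum_{\mathbf h\in\mathbb Z^d}\rho_k(\mathbf h)=A_k^2\pi_k\ell_k^d\asymp8^{-k}.$$

Hence $\rho$ is continuous, and summable on $\mathbb Z^d$.

Let $E_1,E_2$ be at distance at least $a>d$, each meeting at most $b$ cells. After deleting the cubes that meet both sets, the restrictions of the field to $E_1$ and $E_2$ are independent. The probability that any cube is deleted is at most $Cb\sum_{k:d\ell_k\ge a}\pi_k$. With $\ell_0=\pi_0=1$, it follows that $\alpha(a;b)\le\gamma_1(a)b$, where $\gamma_1(a)=C\sum_{k\ge0:\,d\ell_k\ge a}\pi_k$. Moreover,

$$\int_1^\infty a^{d-1}\gamma_1(a)^{1-2/p}da\le C\sum_k\ell_k^d\pi_k^{1-2/p}<\infty.$$

Thus (A.1) holds.

*Part (a).* The field $Z^{<k}=Z_0+\dots+Z_{k-1}$ has finite dependence range, so Theorem 3.1 applies to it. The remainder contributes variance at most $\sum_{j\ge k}\theta_j$ to each DFT. Let $n\to\infty$ and then $k\to\infty$.

*Part (b).* On the cube of side $\lambda_k$, take the frequencies $2\pi\mathbf j/\lambda_k$ with $1\le j_i\le\lambda_k/(8d\ell_k)$ for all $i$. For these, $K_k^*=0$, and their number $r$ tends to infinity with $\ell_k$. Let $v^<(\omega)\in[1,C]$ be the variance of the DFT of $Z^{<k}$.

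At these frequencies $|\omega\cdot\mathbf h|\le\pi/4$ on the support of $\rho_k$. The variance contributed by $Z_k$ is therefore

$$\sum_{\mathbf h\in\mathbb Z^d}\rho_k(\mathbf h)\cos(\omega\cdot\mathbf h)\prod_i(1-|h_i|/\lambda_k)\ge2^{-d-1}\theta_k.$$

So $v_k(\omega)\ge(1+8^{-k}/C)\,v^<(\omega)$. Let $B_\omega=\{z:|z|^2\le v^<(\omega)\log r\}$. Then

$$\prod_jP(\zeta_j\in B_{\omega_j})\le\big(1-r^{-1/(1+8^{-k}/C)}\big)^r.\tag{7.3}$$

Keep $\ell_1,\dots,\ell_{k-1}$ fixed and let $\ell_k\to\infty$. The right side of (7.3) tends to zero. By Theorem 4.1, the probability that the DFT of $Z^{<k}$ lies in $B$ tends to $e^{-1}$. Choose $\ell_k$ so large that the former is at most $1/k$, the latter is at least $1/4$, and $\ell_k\ge\lambda_{k-1}$ when $k\ge2$.

The expected number of cubes of levels $j\ge k$ meeting the sampling region is at most $2^d+2^d\sum_{j>k}\pi_j\le2^{d+1}$. With probability at least $\exp(-2^{d+1})$ there is none, and this event is independent of $Z^{<k}$. Hence $P(d_k\in B)\ge\exp(-2^{d+1})/4$ for every $k$, while the product in (7.3) tends to zero.

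On the fixed lattice $\mathbb Z^d$, the proof of Lemma 7.1(a),(b) uses only the summability of $\rho$. The Gaussian part of the sufficiency argument in Section 7.2 therefore applies to $G_k$, and gives $P(G_k\in B)\to0$. ∎
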